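# A Sharp Sample Complexity Lower Bound for Barlow Twins at Infinite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleissner, Anil and Ghoshdastidar connected wide networks trained with the unnormalized Barlow Twins loss to the neural tangent kernel (NTK). They bounded the population loss by a term of order $B^4/N$, where $N$ counts positive pairs and $B$ bounds the norm of the solution, and suggested that an analysis of the actual solution would give tighter guarantees. We show that the resulting sample size $N\approx B^4$ cannot be lowered by any power of $B$. In our example, data is uniform on a sphere of fixed dimension and the augmentation randomly rotates all coordinates but one. An infinitely wide tanh network with $K$ outputs, trained by gradient flow from standard Gaussian initialization, has a sharp threshold at $N=B^{4+o(1)}=\exp((3+o(1))(2\pi K)^{2/3})$. Above it, the network generalizes. At any polynomial sample size $N\ge K^5$, it fits the training pairs but is asymptotically no better than the zero function on the population. The minimum-norm solution has the same threshold, and it also fails when the augmentation is a single reflection. The same kernel succeeds with polynomially many pairs once the two views are required to agree.

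## 1 INTRODUCTION

Self-supervised learning (SSL) trains an embedding $f$ on pairs $(x,x^+)$ of augmented views of unlabeled inputs. Barlow Twins (Zbontar et al., 2021) asks the cross-correlation matrix of the two embeddings to be the identity. Theory commonly uses a simplified version without batch normalization, whose minimum-norm solution in a kernel model consists of the top eigenfunctions of an empirical cross-moment operator (Simon et al., 2023). This *spectral solution* is the reason Barlow Twins is often compared to kernel PCA.

Fleissner et al. (2025) proved that the NTK of a wide two-layer network stays constant under this loss, provided the initial loss is below one. They also derived a generalization bound with leading term of order $B^4/N$. That bound is uniform over a ball of radius $B$, and they left open how much can be gained by using the structure of the solution. There is reason to expect a large gain. For smooth activations, $B$ grows faster than any polynomial in the embedding dimension $K$. For kernel PCA, uniform bounds are known to be very pessimistic under such spectral decay.

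We prove that for Barlow Twins the uniform bound identifies the correct sample size, up to a factor $B^{o(1)}$. This holds for the spectral solution and for the trained network. The cause is that sampling noise gives functions with no invariant component an empirical cross-moment of order $N^{-1/2}$. Multiplying such a function by $N^{1/4}$ fills one dimension of the embedding. This costs less norm than learning an invariant feature whose kernel eigenvalue is below $N^{-1/2}$.

The main difficulty is to show that gradient flow makes this choice too. At standard initialization the loss is large, the cross-moment operator is indefinite, and the flow is not known to approach the spectral solution. We use an argument that does not track the trajectory: a single band containing many positive eigenvalues limits how far the flow can move.

Sections 2 and 3 cover earlier work and the setup. Section 4 states the thresholds, and Section 5 presents the steps of the proof. Section 6 shows that a small change of the objective removes the obstruction. The appendices contain the remaining proofs.

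## 2 RELATED WORK

Generalization upper bounds for kernel-based SSL are given by Cabannes et al. (2023), Esser et al. (2024), Zhai et al. (2024) and, for the loss considered here, Fleissner et al. (2025). Esser et al. (2025) survey the area. Saunshi et al. (2022) show that a small pretraining loss need not give good downstream performance. We study the earlier step from empirical to population pretraining loss, for which we know of no previous superpolynomial lower bound for Barlow Twins.

For covariance operators, relative perturbation bounds control eigenvalues far below $N^{-1/2}$ (Braun, 2006; Jirak and Wahl, 2023). Our results show that they have no counterpart for the cross-moment operator. Closest to our mechanism is the observation of Gretton et al. (2005) that high-frequency dependence has a very small kernel cross-covariance, and is therefore hard to detect with that statistic. Belkin (2018) uses fast eigenvalue decay to limit what functions of moderate norm can fit, and Lemma 5.2 is an argument of this type. Ganguli and Constantinescu (2026) separate NTK regression exponentially from a class of deep networks. Our separation is between two objectives over the same kernel.

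Several tools are borrowed. Bounding the movement of weights by the dissipated loss follows Chizat et al. (2019) and Boix-Adserà and Littwin (2023). Versions of the identities (5) below appear in Fleissner et al. (2025). Lemma 5.1 uses Lindeberg replacement (Chatterjee, 2006) and a resolvent argument in the spirit of results on the absence of atoms in free probability (Shlyakhtenko and Skoufranis, 2015). Combining a net with a small-ball estimate is standard in random matrix theory (Rudelson and Vershynin, 2008).

## 3 FORMAL SETUP

**Data and loss.** Fix $d\ge3$ and a compact group $G\subset O(d)$. A positive pair is $(x,x^+)=(gx_0,g'x_0)$, where $x_0$ is uniform on $\mathbb S^{d-1}$ and $g,g'$ are independent and uniform in $G$. Given $N$ independent pairs and $f:\mathbb S^{d-1}\to\mathbb R^K$, let

$$C(f)=\frac1{2N}\sum_{n=1}^N\Big(f(x_n)f(x_n^+)^\top+f(x_n^+)f(x_n)^\top\Big),\qquad \mathcal L(f)=\|C(f)-I\|_F^2 .$$

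The population versions are $\bar C$ and $\bar{\mathcal L}$. Averaging over $G$ is an orthogonal projection $\Pi$ on $L^2$, and $\bar C(f)=\mathbb E[\Pi f(x)\,\Pi f(x)^\top]$. The zero function has population loss $K$.

**Network.** We train both layers of

$$f^M(x)=\frac1{\sqrt M}\sum_{m=1}^M w_m\tanh(v_m^\top x)$$

by gradient flow on $\mathcal L$. All weights start as independent standard Gaussians. As in Fleissner et al. (2025), training stops at the first time $T_\delta$ at which the loss is at most a fixed $\delta>0$.

**Kernel model.** Let $\Sigma(x^\top x')=\mathbb E[\tanh(v^\top x)\tanh(v^\top x')]$. The limiting NTK is $\Theta(s)=\Sigma(s)+s\Sigma'(s)$, and $\Theta(1)\le2$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with feature map $x\mapsto\Theta_x$. For $h\in\mathcal H^K$ write $\|h\|^2=\sum_k\|h_k\|_{\mathcal H}^2$. The $L^2$ norm is $\|\cdot\|_2$, and for matrices $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and trace norms. Define

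$$\Gamma f=\frac1{2N}\sum_{n=1}^N\Big(f(x_n^+)\Theta_{x_n}+f(x_n)\Theta_{x_n^+}\Big).$$

On $\mathcal H$ this operator is self-adjoint with $\|\Gamma\|\le2$, and $C(f)_{kl}=\langle f_k,\Gamma f_l\rangle$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be its nonzero eigenvalues, with orthonormal eigenfunctions $e_j$. If $\gamma_K>0$, the spectral solution is $\hat f=(e_j/\sqrt{\gamma_j})_{j\le K}$. It satisfies $\mathcal L(\hat f)=0$ and $\|\hat f\|^2\le K/\gamma_K$.

The *kernel flow* is

$$\partial_tf_t=4\,(I-C(f_t))\,\Gamma f_t ,\tag{1}$$

where the coordinates of $f_0$ are independent centered Gaussian processes with covariance $\Sigma$. Thus $h_t=f_t-f_0$ follows the gradient flow of $h\mapsto\mathcal L(f_0+h)$ in $\mathcal H^K$.

**Spectrum.** All our functions are odd, so only spherical harmonics of odd degree $\ell$ occur. Let $P_\ell$ project onto degree $\ell$, and let $d_\ell$ be its rank. Let $\sigma_\ell\le\mu_\ell$ be the corresponding eigenvalues of $\Sigma$ and $\Theta$. The odd harmonics of degree at most $L$ form a space of dimension $D_L\sim c_dL^{d-1}$, and we write $J_L$ for the dimension of its $G$-invariant part. With $r_L=\sum_{\ell>L}d_\ell\mu_\ell$, the addition theorem gives, for all $x$,

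$$\|P_{>L}\Theta_x\|^2=r_L,\qquad |P_{>L}h(x)|^2\le r_L\|h\|^2,\qquad \mathbb E\|P_{>L}f_0\|_2^2\le Kr_L.\tag{2}$$

**Lemma 3.1 (Spectrum of the tanh kernels).** *Let $\Lambda(\ell)=\frac32(\pi\ell)^{2/3}$. For odd $\ell$, each of $\log\sigma_\ell$, $\log\mu_\ell$ and $\log r_\ell$ equals $-\Lambda(\ell)+O(\log(\ell+1))$.*

The operator $\bar\Gamma=\mathbb E\Gamma$ has eigenvalue $\mu_\ell$ on invariant harmonics of degree $\ell$, and vanishes on $\ker\Pi$. Let $\bar\gamma_K$ be its $K$-th largest eigenvalue and set

$$B=\bar\gamma_K^{-1/2}.$$

This is the least operator norm of a linear map $\mathcal H\to\mathbb R^K$ with zero population loss.

**Asymptotics.** We fix $d$ and $G$, let $K\to\infty$, and assume throughout that

$$N\ge K^5,\qquad \frac{\log N}{\log B^4}\to\tau\in[0,\infty].$$

An event holds *with high probability* (w.h.p.) if its probability over sample and initialization tends to one. For networks the width is sent to infinity first, so this means $\lim_K\liminf_M\mathbb P=1$. Constants may depend on $d$ and $G$.

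We need two standard facts. Part (a) of the second is the version of the uniform bound of Fleissner et al. (2025) that we use.

**Lemma 3.2 (Infinite width limit).** *Fix $K$, the sample and $T<\infty$. As $M\to\infty$, the path $(C(f^M_t),\bar C(f^M_t))_{t\le T}$ converges in distribution, in the uniform topology, to the corresponding path of the kernel flow.*

**Lemma 3.3 (Uniform bounds).** *The following hold w.h.p.*

*(a) $\|\Gamma-\bar\Gamma\|\le K^2/\sqrt N$. Moreover, for all $h\in\mathcal H^K$ and $f\in\{h,f_0+h\}$,*
$$\|C(f)-\bar C(f)\|_F\le(1+\|h\|^2)K^2/\sqrt N .$$

*(b) Given $L=L(K)$, let $\psi$ list an $L^2$-orthonormal basis of the odd harmonics of degree at most $L$. Then $C(\psi)-\bar C(\psi)$ and $\frac1N\sum_n\psi(x_n)\psi(x_n)^\top-I$ have Frobenius norm at most $K^{0.1}D_L/\sqrt N$.*

The three lemmas are proved in Appendix A.

## 4 MAIN RESULT

In our main example the first coordinate is the signal, and the augmentation randomizes the direction of the others.

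**Theorem 4.1 (Sharp threshold for generalization).** *Let $d\ge6$, and let $G=O(d-1)$ act on the last $d-1$ coordinates. Then*

$$B^4=\exp\big((3+o(1))(2\pi K)^{2/3}\big).$$

*Fix $\delta,\epsilon>0$. W.h.p. the spectral solution exists and $T_\delta<\infty$, whenever $\tau\neq1$. Moreover, the following hold w.h.p. simultaneously for $f=\hat f$ and for $f=f_t^M$ at all times $t\le T_\delta$.*

*(a) If $\tau<1$, then $\bar{\mathcal L}(f)\ge(1-\tau^{3/2}-\epsilon)K$.*

*(b) If $\tau>1$, then $\|\bar C(f)-C(f)\|_F\le\epsilon$. In particular, $\bar{\mathcal L}(f^M_{T_\delta})\le(\sqrt\delta+\epsilon)^2$.*

Consequently, for no $\eta>0$ can a bound of the form $\mathrm{poly}(K)\,B^{4-\eta}/N$ hold for the spectral solution or for the generalization gap of the network. Polynomial sample sizes have $\tau=0$, and the population loss is then at least $(1-o(1))K$.

For $0<\tau<1$, the proof shows that the number of non-negligible eigenvalues of $\bar C(f)$ is at most

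$$\frac{1+o(1)}{2\pi}\Big(\frac{\log N}{3}\Big)^{3/2}.$$

So $N$ pairs yield only polylogarithmically many invariant features.

**Remark 4.2 (Regularization does not help).** Part (a) holds at all times up to $T_\delta$, so it covers early stopping. For $\hat f$, its proof uses only an upper bound on $\|\hat f\|$. It therefore also covers every minimizer of $\mathcal L(f)+\lambda\|f\|^2$ with $\lambda>0$, since such a minimizer has norm at most $\|\hat f\|$.

The obstruction does not require a large group. For the spectral solution, a single reflection is enough.

**Theorem 4.3 (Finite groups of augmentations).** *Let $d\ge3$, and let $G$ be finite with $|G|\ge2$ and $-I\notin G$. Put $\beta=\frac2{3(d-1)}$. Then $\log B\asymp K^\beta$. If $\tau>1$, then $\bar{\mathcal L}(\hat f)\to0$ in probability. If $\tau<1$, let $\kappa\in(0,1)$ be the unique solution of*

$$(1-\kappa)^\beta=\tau+\Big(\frac{2\kappa}{|G|-1}\Big)^\beta .$$

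*Then for every $\epsilon>0$, w.h.p. $\hat f$ exists and $\bar{\mathcal L}(\hat f)\ge(\kappa-\epsilon)K$.*

At polynomial sample sizes,

$$\kappa=\frac{|G|-1}{|G|+1}.$$

With a random flip as the only augmentation, asymptotically at least one third of the embedding dimensions therefore carry no invariant signal. Both theorems are proved in Appendix B.

## 5 PROOF SKETCH AND KEY LEMMAS

The lower bound has three steps. Sampling noise supplies many positive eigenvalues. Functions of moderate norm contain few invariant features. Finally, the extra eigenvalues keep the norm moderate during training.

**Lemma 5.1 (Half of the noise directions are positive).** *Let $V\subset\ker\Pi$ have an $L^2$-orthonormal basis $\psi=(\psi_1,\dots,\psi_D)$ with $|\psi(x)|^2\le c_0D$ for all $x$. Let $D\to\infty$ and $N/D\to\infty$, with $c_0$ fixed. For every $\epsilon>0$ there is $\eta>0$ such that, with probability tending to one, $V$ has a subspace of dimension at least $(\frac12-\epsilon)D$ on which*

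$$C(b)\ge\eta\sqrt{D/N}\,\|b\|_2^2 .$$

**Lemma 5.2 (Low degree limits the number of features).** *If $f$ is odd and $\|P_{>L}f\|_2\le\epsilon\le1$, then $\bar C(f)$ has at most $J_L$ eigenvalues above $\epsilon^2$. Hence $\bar{\mathcal L}(f)\ge(K-J_L)(1-\epsilon^2)^2$.*

*Proof.* The vectors $v\in\mathbb R^K$ with $v^\top\Pi P_{\le L}f=0$ form a subspace of codimension at most $J_L$. On it, $v^\top\bar C(f)v=\|v^\top\Pi P_{>L}f\|_2^2\le\epsilon^2|v|^2$. ∎

These two lemmas handle the spectral solution. For the flow, we condition on the sample and pass to the eigenbasis of $\Gamma$.

Since $\Sigma\preceq\Theta$ as kernels, $f_0$ almost surely agrees on the sample with some $\tilde f_0\in\mathcal H^K$. Put $u_j(t)=\langle\tilde f_0+h_t,e_j\rangle\in\mathbb R^K$, $C=C(f_t)$ and $A=I-C$. Then (1) gives

$$C=\sum_j\gamma_ju_ju_j^\top,\qquad \dot u_j=4\gamma_jAu_j .\tag{3}$$

We measure progress by the clock $a(t)=\int_0^t\|A\|_*$. For $z\in\mathbb C$, let $U_z$ solve $\dot U_z=4zAU_z$ with $U_z(0)=I$. Then $u_j(t)=U_{\gamma_j}(t)u_j(0)$. By the Picard series and Liouville's formula, $U_z(t)$ is entire in $z$ and

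$$\|U_z(t)-I\|\le e^{4|z|a(t)}-1,\qquad \det U_z(t)=\exp\Big(4z\int_0^t\operatorname{tr}A\Big).\tag{4}$$

Let $\lambda$ be the largest or the smallest eigenvalue of $C$, with unit eigenvector $v$. It is locally Lipschitz in $t$, with $\dot\lambda=v^\top\dot Cv$ almost everywhere. Hence (3) yields

$$\frac{d}{dt}\sum_ju_ju_j^\top=8C(I-C)\preceq2I,\qquad \dot\lambda=8(1-\lambda)\sum_j\gamma_j^2(v^\top u_j)^2 .\tag{5}$$

For $0<\rho\le2$ define

$$\mathcal N(\rho)=\sum_j\min\Big(1,\frac{|\gamma_j|}\rho\Big),\qquad m(\rho)=\sum_j\min\Big(1,\frac{|\gamma_j|}\rho\Big)|u_j(0)|^2 .$$

**Lemma 5.3 (Initialization).** *For every sample, with expectations taken over $f_0$:*

*(a) $\mathcal N(\rho)=O(\log^{2d}(3/\rho))$, $\ \mathbb E\,m(\rho)\le K\mathcal N(\rho)$, and $\mathbb E\sqrt{\mathcal L(f_0)}\le2K$.*

*(b) The vectors $u_j(0)$ with $\gamma_j\ge\rho$ are jointly Gaussian, with covariance at least $c\rho I$ for a constant $c>0$.*

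By Markov's inequality, $\mathcal L(f_0)$ and $m(\rho)$ are therefore at most $K^{O(1)}$ w.h.p., for any $\rho\ge e^{-2K}$ that depends only on the sample.

**Lemma 5.4 (Movement and overshoot).** *Write $A=A^+-A^-$ for the positive and negative parts of $A$.*

*(a) $\|h_t\|^2\le2\sqrt{\mathcal L(f_0)}\,a(t)$. If $a(\infty)<\infty$, then $\mathcal L(f_t)\to0$.*

*(b) If $\rho\,m(\rho)\le\frac1{12}$ and $8\rho\,a(t)\le1$, then $\int_0^t\operatorname{tr}A^-\le K\sqrt{\mathcal L(f_0)}\,m(\rho)$.*

**Theorem 5.5 (A crowded band stops the flow).** *There is a constant $c_1$ with the following property. Suppose that $\Gamma$ has at least $c_1K^3\log(3/\gamma)$ eigenvalues in $[\gamma,2\gamma]$, where $e^{-K}\le\gamma\le2$. Then*

$$a(\infty)\le\frac{3K\log(1/\gamma)}{\gamma}$$

*with probability $1-o(1)$ over $f_0$, uniformly over such samples.*

The idea is that a longer run would make $\det U_z$ huge throughout the band, while all the $u_j(t)$ remain moderate. Each Gaussian vector $u_j(0)$ in the band would then lie in a set of tiny volume. These sets depend on the initialization, but they are all described by one entire function $z\mapsto U_z$ of controlled growth. There are too few such functions to accommodate so many Gaussian vectors. Appendix C contains the proofs.

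## 6 IMPLICATIONS FOR THE CHOICE OF LOSS

The learning problem in Theorem 4.1 is not statistically hard, even within $\mathcal H$. Define the *aligned solution* $f^{\rm al}$ as a minimizer of $\|f\|$ over $\mathcal H^K$ subject to

$$C(f)=I\qquad\text{and}\qquad f(x_n)=f(x_n^+)\ \text{ for all }n .$$

It uses the same kernel and sample as $\hat f$, and needs no knowledge of $G$.

**Theorem 6.1 (Alignment restores polynomial sample complexity).** *Consider the setting of Theorem 4.1.*

*(a) If $N\ge K^{2d}$, then $f^{\rm al}$ exists w.h.p. and $\bar{\mathcal L}(f^{\rm al})\to0$ in probability.*

*(b) If $\tau<1$, then w.h.p. $\|\hat f\|_2^2\ge K^{-d}\sqrt N$.*

The proof is in Appendix D. Part (b) explains the difference between the two solutions. Fleissner et al. (2025) point out that the loss controls products of the two views but not their individual sizes. Below the threshold, the spectral solution uses this freedom to amplify noise.

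The invariance term of VICReg (Bardes et al., 2022) and the batch normalization of the original Barlow Twins loss both restrict this freedom. We claim no lower bound for those objectives.

## 7 DISCUSSION

We have shown that the uniform generalization bound for Barlow Twins locates the true sample complexity on the logarithmic scale, for the spectral solution and for an infinitely wide trained network. Some questions remain.

**Rates above the threshold.** We determine the threshold up to a factor $B^{o(1)}$. Perturbation arguments may still improve that factor, or the rate of decay once $N\gg B^4$.

**Gradient flow for finite groups.** Theorem 5.5 needs many more noise directions than embedding dimensions. It therefore does not extend Theorem 4.3 from the spectral solution to the trained network.

**Finite width.** The width tends to infinity first. Our results leave open whether feature learning at moderate width avoids the obstruction.

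**Conclusion.** The unnormalized loss shares its population solution with kernel PCA on invariant functions, but it can require superpolynomially more data than an objective that aligns the views. Removing the normalization is thus a substantial change when the object of study is generalization.

# Supplementary Materials

## A PROOFS FROM SECTION 3

### A.1 Proof of Lemma 3.1

The root-exponential decay of the Hermite coefficients of tanh is known (see Panigrahi et al., 2020). We derive the two-sided form that we need.

We have $\tanh z=\int_0^\infty\frac{\sin\omega z}{\sinh(\pi\omega/2)}\,d\omega$. Standard Gaussians $X,X'$ with correlation $s$ satisfy

$$\mathbb E[\sin(\omega X)\sin(\omega'X')]=e^{-(\omega^2+\omega'^2)/2}\sinh(\omega\omega's).$$

Therefore $\Sigma(s)=\sum_{k\text{ odd}}\alpha_ks^k$ and $\Theta(s)=\sum_{k\text{ odd}}(1+k)\alpha_ks^k$, where

$$\alpha_k=\frac1{k!}\Big(\int_0^\infty\frac{\omega^ke^{-\omega^2/2}}{\sinh(\pi\omega/2)}\,d\omega\Big)^2 .$$

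The function $k\log\omega-\omega^2/2$ peaks at $\sqrt k$. Its second derivative is at most $-1$ everywhere and at least $-2$ to the right of the peak. Also,

$$2e^{-\pi\omega/2}\le1/\sinh(\pi\omega/2)\le2(1+1/\omega)e^{-\pi\omega/2}.$$

So the integral equals $(k/e)^{k/2}e^{-\pi\sqrt k/2}$ up to polynomial factors. Stirling's formula gives $\log\alpha_k=-\pi\sqrt k+O(\log(k+1))$.

By the Funk–Hecke and Rodrigues formulas, the eigenvalue of $(x^\top x')^k$ in degree $\ell$ vanishes unless $k-\ell$ is even and nonnegative. In that case it is

$$c_{k\ell}=2^{-k}\binom kj\prod_{i=1}^j\frac i{i-1+d/2},\qquad j=\frac{k+\ell}2 .$$

The product lies between $(k+1)^{-O(1)}$ and $1$. Hoeffding's inequality gives $c_{k\ell}\le e^{-\ell^2/2k}$. For $k\asymp\ell^{4/3}$, Stirling's formula shows that this is tight up to polynomial factors.

Now $\pi\sqrt k+\ell^2/2k$ has minimum $\Lambda(\ell)$, attained at $k=(\ell^2/\pi)^{2/3}$. Consider $\sigma_\ell=\sum_k\alpha_kc_{k\ell}$ and $\mu_\ell=\sum_k(1+k)\alpha_kc_{k\ell}$. For large $\ell$, the odd integer nearest to the minimizer gives the lower bound. For the upper bound, each term with $k\le\ell^2$ is at most $\ell^{O(1)}e^{-\Lambda(\ell)}$, and the other terms sum to at most $\ell^{O(1)}e^{-\pi\ell}$. The estimate for $r_\ell$ follows by summation, since $d_\ell$ grows polynomially. ∎

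### A.2 Proof of Lemma 3.2

We follow the usual finite-time argument (Jacot et al., 2018; Chizat et al., 2019). Let $\theta$ collect the weights. Since $\|\dot\theta\|^2=-\dot{\mathcal L}$, we have

$$\|\theta_t-\theta_0\|^2\le T\mathcal L(f^M_0)=O_{\mathbb P}(1)\qquad(t\le T).$$

The same estimate for $h_t$ shows that (1) has global solutions. The first two derivatives of tanh are bounded, so uniformly in $x$,

$$\|\nabla_\theta f^M_k(x;\theta_t)-\nabla_\theta f^M_k(x;\theta_0)\|=O\Big(\frac{1+\max_m|w_m(0)|}{\sqrt M}\,\|\theta_t-\theta_0\|\Big)=o_{\mathbb P}(1).$$

The gradients at $\theta_0$ are uniformly $O_{\mathbb P}(1)$. Hence on $[0,T]$ the NTK changes by $o_{\mathbb P}(1)$ and the outputs change by $O_{\mathbb P}(1)$.

Let $\nu$ be the uniform measure plus a unit mass at each sample point. By the law of large numbers, the initial NTK with one argument at a sample point $x_i$ converges to $\Theta_{x_i}I$ in $L^2(\nu)$. So $f^M_t$ solves (1) in $L^2(\nu)^K$ up to an error that is uniformly $o_{\mathbb P}(1)$ on $[0,T]$.

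By the central limit theorem in Hilbert space, $f_0^M$ converges in distribution to $f_0$. The right side of (1) is Lipschitz on bounded sets, so Grönwall's inequality gives convergence of the paths. Finally, $C$ and $\bar C$ are continuous on $L^2(\nu)^K$. ∎

### A.3 Proof of Lemma 3.3

If $z(x)$ takes values in a Hilbert space, its empirical cross-moment operator has mean squared Hilbert–Schmidt error at most $\mathbb E|z(x)|^4/N$.

For (a), condition on $f_0$ and take $z(x)=(f_0(x),\Theta_x)$. Averaged over $f_0$, we have $\mathbb E|z|^4=O(K^2)$. By Markov's inequality, the error is at most $K^2/\sqrt N$ w.h.p. The operator $\Gamma-\bar\Gamma$ is a block of this error. Both choices of $f$ have the form $Wz$ with $\|W\|^2\le1+\|h\|^2$, which gives the second claim.

For (b), take $z=\psi$, for which $|\psi|^2=D_L$. The same variance bound applies to the second-moment matrix. ∎

## B PROOFS FROM SECTION 4

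### B.1 Proof of Theorem 4.1

Each degree contains exactly one invariant harmonic up to scale, so $J_L=\lceil L/2\rceil$. Lemma 3.1 gives $\log B^2=(1+o(1))\Lambda(2K)$, which is the stated formula. In particular, polynomials in $K$ are $B^{o(1)}$, and for fixed $y>0$,

$$r_{\lceil2yK\rceil}=B^{-2y^{2/3}+o(1)}.\tag{6}$$

For the network, it suffices to prove that w.h.p. the kernel flow satisfies $\mathcal L(f_t)\to0$ and obeys the claimed inequalities for all $t\ge0$, with $\epsilon/2$ in place of $\epsilon$. Indeed, we can then choose a deterministic $T=T(K)$ such that $\mathcal L(f_T)<\delta$ w.h.p. This condition and the strict versions of the claimed inequalities on $[0,T]$ define an open set of paths. Lemma 3.2, the portmanteau theorem and Fatou's lemma over the sample transfer them to the network.

**Part (a).** Let $L_0=\lceil K^{4.5/(d-1)}\rceil$. Since $d\ge6$, we have $L_0=O(K^{0.9})$. Let $V$ consist of the odd harmonics of degree at most $L_0$ that lie in $\ker\Pi$. Its dimension satisfies $D\sim D_{L_0}\asymp K^{4.5}$, so $N/D\to\infty$. By the addition theorem, its orthonormal basis satisfies $|\psi|^2\le D_{L_0}$.

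By Lemma 5.1, w.h.p. there is a subspace of dimension at least $D/3$ on which

$$\langle b,\Gamma b\rangle=C(b)\ge N^{-1/2}\|b\|_2^2\ge\gamma_*\|b\|^2,\qquad \gamma_*:=N^{-1/2}\min_{\ell\le L_0}\mu_\ell=B^{-2\tau+o(1)} .$$

Thus $\Gamma$ has at least $D/3$ eigenvalues in $[\gamma_*,2]$. In particular, $\hat f$ exists and $\|\hat f\|^2\le B^{2\tau+o(1)}$.

This interval is covered by $O(K^{2/3})$ bands $[\gamma,2\gamma]$ with $\gamma_*\le\gamma\le2$. One band contains $\Omega(K^{23/6})$ eigenvalues, whereas Theorem 5.5 requires only $O(K^{22/6})$. That theorem and Lemma 5.4(a) give, w.h.p.,

$$\mathcal L(f_t)\to0,\qquad \sup_t\|h_t\|^2\le K^{O(1)}/\gamma_*=B^{2\tau+o(1)} .$$

Fix $y>\tau^{3/2}$ and let $L=\lceil2yK\rceil$. By (2) and (6), both $\|P_{>L}\hat f\|_2$ and $\sup_t\|P_{>L}f_t\|_2$ tend to zero in probability. Lemma 5.2 gives population loss at least $(1-y-o(1))K$. Taking $y$ close to $\tau^{3/2}$ proves (a).

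**Part (b).** Lemma 3.3(a) gives $\gamma_K\ge B^{-2}-K^2/\sqrt N\ge B^{-2}/2$. Hence $\|\hat f\|^2\le2KB^2$, and the same lemma proves the claim for $\hat f$. For the flow, Lemmas 3.3(a) and 5.4(a) reduce the claim to showing that $a(\infty)\le B^{2+o(1)}$ w.h.p.

*Step 1: the initial cross-moment is positive definite.* We have $\bar C(f_0)=\sum_{\ell\text{ odd}}\sigma_\ell\xi_\ell\xi_\ell^\top$, with independent standard Gaussian $\xi_\ell\in\mathbb R^K$. The distance of each of the first $K$ vectors from the span of the other $K-1$ is distributed as $|N(0,1)|$. W.h.p. all these distances exceed $K^{-3/2}$. The matrix formed by these vectors then has least singular value at least $K^{-2}$. With Lemma 3.3(a), this gives

$$\lambda_{\min}(C(f_0))\ge\lambda_0:=\tfrac12K^{-4}\min_{\ell<2K}\sigma_\ell=B^{-2+o(1)} .$$

*Step 2: the positive part of $A$.* Put $q=\log(4/\lambda_0)$, $\rho=\lambda_0e^{-\sqrt K}=B^{-2+o(1)}$ and $m=m(\rho)$. W.h.p. $\rho mq\le\lambda_0/2$. Let $\lambda=\lambda_{\min}(C)$ and $a_+(t)=\int_0^t\|A^+\|$.

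By (5), the sign of $1-\lambda$ never changes. If $\lambda(0)\ge1$, then $a_+=0$. Otherwise $\dot a_+=1-\lambda$, and (3) gives $|u_j(t)|^2\le e^{8\gamma_ja_+}|u_j(0)|^2$ whenever $\gamma_j>0$. Splitting the positive eigenvalues at $\rho$ gives

$$\lambda=\sum_j\gamma_j(v^\top u_j)^2\le\frac1\rho\sum_j\gamma_j^2(v^\top u_j)^2+\rho m\,e^{8\rho a_+}.$$

By (5), $\dot\lambda\ge8\rho\,\dot a_+(\lambda-\rho me^{8\rho a_+})$. Integrating,

$$1>\lambda\ge e^{8\rho a_+}\big(\lambda_0-8\rho^2m\,a_+\big).$$

At $8\rho a_+=q$, the right side would be at least $2$. Hence $a_+(\infty)\le q/(8\rho)$.

*Step 3: the whole clock.* Let $\rho'=\rho/(2Kq)$. W.h.p. $m(\rho')\le K^{O(1)}$, so $\rho'm(\rho')\le\frac1{12}$. If $a(t)$ reached $1/(8\rho')$, Lemma 5.4(b) would give

$$\frac{Kq}{4\rho}=a(t)\le Ka_+(t)+\int_0^t\operatorname{tr}A^-\le\frac{Kq}{8\rho}+K^{O(1)},$$

which is false for large $K$. So $a(\infty)\le Kq/(4\rho)=B^{2+o(1)}$. ∎

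### B.2 Proof of Theorem 4.3

We first recall why $J_L\sim D_L/|G|$ (see Bietti et al., 2021). Let $Q_\ell$ be the Gegenbauer polynomial normalized by $Q_\ell(1)=1$. Taking the trace of $\Pi$ gives

$$J_L=\frac1{|G|}\sum_{g\in G}\ \sum_{\ell\le L\text{ odd}}d_\ell\,\mathbb E\,Q_\ell(x^\top gx).$$

For $d\ge3$, we have $|Q_\ell|\le1$ and $Q_\ell\to0$ pointwise on $(-1,1)$. If $g\ne\pm I$, then $|x^\top gx|<1$ almost surely. By dominated convergence, only $g=I$ contributes to leading order.

For fixed $y>0$, let $L(y)$ be the least degree with $D_{L(y)}\ge y|G|K$. Then $J_{L(y)}\sim yK$, and Lemma 3.1 gives

$$\log B^2\sim\Lambda(L(1))\asymp K^\beta,\qquad \Lambda(L(y))\sim y^\beta\log B^2 .$$

The case $\tau>1$ follows from Lemma 3.3(a), exactly as in B.1.

Let $\tau<1$. For small $\epsilon'>0$, put $y_1=1-\kappa$ and $y_2=2(\kappa+\epsilon')/(|G|-1)$. Let $V_1$ consist of the invariant odd harmonics of degree at most $L(y_1)$.

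The odd harmonics in $\ker\Pi$ of degree at most $L(y_2)$ have dimension $(2\kappa+2\epsilon'+o(1))K$. By Lemma 5.1, w.h.p. they contain a subspace $V_2$ of dimension at least $(\kappa+\epsilon'/2)K$ on which $C(b)\ge2N^{-1/2}\|b\|_2^2$. For large $K$, $\dim(V_1\oplus V_2)\ge K$.

Apply Lemma 3.3(b) at the larger of the two degrees. Its error is $\zeta=O(K^{1.1}/\sqrt N)$, and $N\ge K^5$ gives $\zeta^2=o(N^{-1/2})$. For $b_1\in V_1$ and $b_2\in V_2$, we have $\bar C(b_1)=\|b_1\|_2^2$, and the population cross term vanishes. Therefore

$$C(b_1+b_2)\ge\tfrac12\|b_1\|_2^2-2\zeta\|b_1\|_2\|b_2\|_2+2N^{-1/2}\|b_2\|_2^2\ge\tfrac14\|b_1\|_2^2+N^{-1/2}\|b_2\|_2^2 .$$

The two spaces are also orthogonal in $\mathcal H$. By the min–max principle, $\gamma_K>0$ and

$$\log\|\hat f\|^2\le\big(\max(y_1^\beta,\ \tau+y_2^\beta)+o(1)\big)\log B^2 .$$

As $\epsilon'\to0$, the maximum tends to $(1-\kappa)^\beta$. Given $y>1-\kappa$, choose $\epsilon'$ so that the maximum is below $y^\beta$. Then $\|P_{>L(y)}\hat f\|_2\to0$ by (2), and Lemma 5.2 gives $\bar{\mathcal L}(\hat f)\ge(1-y-o(1))K$. Taking $y$ close to $1-\kappa$ finishes the proof. ∎

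## C PROOFS FROM SECTION 5

### C.1 Proof of Lemma 5.1

Set

$$Y_n=\frac{\psi(x_n)\psi(x_n^+)^\top+\psi(x_n^+)\psi(x_n)^\top}{2\sqrt{ND}},\qquad Z=\sum_nY_n .$$

Then $C(\psi)=\sqrt{D/N}\,Z$. We must show that $Z$ has at least $(\frac12-\epsilon)D$ eigenvalues above some fixed $\eta>0$.

Let $Y$ be an independent copy of $Y_n$. Since $\Pi\psi=0$, we have $\mathbb EY=0$. Also $\|Y\|_*\le y:=c_0\sqrt{D/N}$, so $Ny^2=O(D)$ and $Ny^3=o(D)$. For every deterministic $F\succeq0$,

$$N\,\mathbb EY^2\preceq c_0I,\qquad N\,\mathbb E\operatorname{tr}(YFYF)\ge\frac{(\operatorname{tr}F)^2}{2D}.\tag{7}$$

To see this, write $\psi,\psi_+$ for the values at the two views. The first bound follows from

$$ND|Yv|^2\le\tfrac12\big(|\psi|^2(\psi_+^\top v)^2+|\psi_+|^2(\psi^\top v)^2\big).$$

For the second, $ND\operatorname{tr}(YFYF)\ge\frac12(\psi^\top F\psi)(\psi_+^\top F\psi_+)$. The views are i.i.d. given $x_0$, so Jensen's inequality bounds the mean of this product from below by $(\operatorname{tr}F)^2$.

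**Concentration.** Let $\varphi$ be a fixed Lipschitz function. By Lidskii's inequality, resampling one pair changes $\operatorname{tr}\varphi(Z)$ by $O(y)$. The Efron–Stein inequality gives variance $O(D)$. Hence $\operatorname{tr}\varphi(Z)$ is within $o_{\mathbb P}(D)$ of its mean.

**Few eigenvalues are near zero.** Fix $\eta\in(0,1)$ and let $s\in[\eta,1]$. Put $R=(Z-is)^{-1}$ and $R_n=(Z-Y_n-is)^{-1}$. Since $R=R_n-R_nY_nR$ and $\mathbb E\operatorname{tr}(Y_nR_n)=0$,

$$\mathbb E\operatorname{tr}(ZR)=-\sum_n\mathbb E\operatorname{tr}(Y_nR_nY_nR)=-N\,\mathbb E\operatorname{tr}(YRYR)+O(Ny^3/\eta^3).$$

In the last step we replaced $R$ by $R_n$, then $Y_n$ by $Y$, and then $R_n$ by $R$, using $\|R-R_n\|\le y/s^2$. The left side has modulus at most $D$.

Write $sR=H_s+iF_s$, where $H_s=sZ(Z^2+s^2)^{-1}$ and $F_s=s^2(Z^2+s^2)^{-1}$. Multiply the last display by $s^2$ and take real parts. Using (7) and $\operatorname{tr}(YH_sYH_s)\le\operatorname{tr}(H_s^2Y^2)$, we get

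$$\frac{\mathbb E(\operatorname{tr}F_s)^2}{2D}\le c_0\,\mathbb E\operatorname{tr}H_s^2+s^2D+o(D),$$

uniformly in $s\in[\eta,1]$. Now $F_s\succeq F_\eta$ and $\int_0^\infty\operatorname{tr}H_s^2\,\frac{ds}s\le D/2$. Integrating over $[\eta,1]$ against $ds/s$ gives

$$\mathbb E\Big(\frac{\operatorname{tr}F_\eta}D\Big)^2\le\frac{c_0+1+o(1)}{\log(1/\eta)} .$$

At most $2\operatorname{tr}F_\eta$ eigenvalues lie in $[-\eta,\eta]$. By concentration, for a small enough fixed $\eta$, their number is at most $\epsilon D/2$ with probability tending to one.

**The signs are balanced.** Let $\varphi(x)=\frac2\pi\arctan(x/s)$, with $s$ fixed so small that $|\varphi|\ge1-\epsilon/2$ outside $[-\eta,\eta]$. The derivative of $\operatorname{tr}\varphi(Z)$ in direction $Y$ is $\frac2\pi\operatorname{Im}\operatorname{tr}(YR)$, so the third derivative is $O(y^3)$.

Replace the $Y_n$ by $-Y_n$ one at a time. Their first two moments agree, so Taylor's theorem gives

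$$\mathbb E\operatorname{tr}\varphi(Z)-\mathbb E\operatorname{tr}\varphi(-Z)=O(Ny^3)=o(D).$$

Since $\varphi$ is odd, concentration yields $\operatorname{tr}\varphi(Z)=o_{\mathbb P}(D)$. Let $n_+$ and $n_-$ count the eigenvalues above $\eta$ and below $-\eta$. With probability tending to one, $n_++n_-\ge(1-\epsilon/2)D$ and $|n_+-n_-|\le\epsilon D+o(D)$. Hence $n_+\ge(\frac12-\epsilon)D$. ∎

### C.2 Proof of Lemma 5.3

Let $\hat\Sigma$ be the average of $\Theta_x\otimes\Theta_x$ over the $2N$ sample points. Then $-\hat\Sigma\preceq\Gamma\preceq\hat\Sigma$. By (2) and Ky Fan's principle, the eigenvalues of $\hat\Sigma$ after the first $D_L$ sum to at most $r_L$. Applying Weyl's inequality to $\pm\Gamma$ gives

$$\mathcal N(\rho)\le2(D_L+r_L/\rho).$$

By Lemma 3.1, there is $L=O(\log^{3/2}(3/\rho))$ with $4r_L\le\rho^2$. This choice proves the bound on $\mathcal N$.

Let $e=\sum_ic_i\Theta_{x_i}$ be a combination over sample points. Every element of the range of $\Gamma$ has this form. The coordinates of $\langle\tilde f_0,e\rangle=\sum_ic_if_0(x_i)$ are independent centered Gaussians, with variance

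$$\sum_{i,i'}c_ic_{i'}\Sigma(x_i^\top x_{i'})=\sum_\ell\frac{\sigma_\ell}{\mu_\ell}\|P_\ell e\|^2 .\tag{8}$$

This is at most $\|e\|^2$, so $\mathbb E\,m(\rho)\le K\mathcal N(\rho)$. Also $\mathbb E|f_0(x)|^2\le K$, so $\mathbb E\sqrt{\mathcal L(f_0)}\le\sqrt K+K$. This proves (a).

For (b), let $e$ be a unit vector in the span of the $e_j$ with $\gamma_j\ge\rho$. Then $e=\Gamma e'$ with $\|e'\|\le1/\rho$. By (2), $\|P_{>L}\Gamma\|^2\le2r_L$, so $\|P_{>L}e\|^2\le\frac12$. By Lemma 3.1, (8) is at least

$$\tfrac12\min_{\ell\le L}\sigma_\ell/\mu_\ell\ge(L+2)^{-O(1)}\ge c\rho .\qquad∎$$

### C.3 Proof of Lemma 5.4

**(a)** We have $\|\dot h\|^2=-\dot{\mathcal L}$ and $\sqrt{\mathcal L}\le\|A\|_*$. On the times at which $\mathcal L>0$, the Cauchy–Schwarz inequality gives

$$\|h_t\|^2\le\int_0^t\frac{-\dot{\mathcal L}}{\sqrt{\mathcal L}}\cdot\int_0^t\sqrt{\mathcal L}\le2\sqrt{\mathcal L(f_0)}\,a(t).$$

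If $a(\infty)<\infty$, the nonincreasing function $\sqrt{\mathcal L}$ is integrable, so it tends to zero.

**(b)** Write $m=m(\rho)$ and consider times $s\le t$. Call $j$ *slow* if $|\gamma_j|<\rho$, and *fast* otherwise. For slow $j$, (4) gives

$$\|u_j(s)u_j(s)^\top-u_j(0)u_j(0)^\top\|\le\big(e^{8|\gamma_j|a(s)}-1\big)|u_j(0)|^2\le\frac{2|\gamma_j|}\rho|u_j(0)|^2 .$$

So the slow indices contribute at most $3\rho m\le\frac14$ to $C$ in operator norm. Together with the first identity in (5), the same bound gives

$$\sum_{j\text{ fast}}u_j(s)u_j(s)^\top\preceq2(s+m)I .$$

Let $\lambda=\lambda_{\max}(C)$, with unit eigenvector $v$. Whenever $\lambda>1$,

$$\frac9{16}\le\Big(\sum_{j\text{ fast}}\gamma_j(v^\top u_j)^2\Big)^2\le2(s+m)\sum_j\gamma_j^2(v^\top u_j)^2 .$$

The second identity in (5) now gives $\dot\lambda\le-2(\lambda-1)/(s+m)$. Hence

$$\|A^-(s)\|\le\sqrt{\mathcal L(f_0)}\,\frac{m^2}{(s+m)^2}.$$

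Integrate, and use $\operatorname{tr}A^-\le K\|A^-\|$. ∎

### C.4 Proof of Theorem 5.5

Let $E$ index the eigenvalues in $[\gamma,2\gamma]$. Since $|E|\le\mathcal N(\gamma)$, Lemma 5.3(a) implies that $1/\gamma$ exceeds every fixed power of $K$ for large $K$.

Put $p=3K\log(1/\gamma)\le3K^2$ and $\rho=\gamma/(8p)$. We work on the event that $\mathcal L(f_0)$ and $m(\rho)$ are at most $K^{O(1)}$, which has probability $1-o(1)$.

**Part 1: consequences of a long run.** Let $\mathcal U$ be the deterministic class of entire functions $U:\mathbb C\to\mathbb C^{K\times K}$ that are real on $\mathbb R$ and satisfy

$$\|U(z)\|\le e^{4p|z|}\ \ \text{for }z\in\mathbb C,\qquad \det U(z)\ge e^{2p}\ \ \text{for }z\in[1,2].$$

Suppose that $a(t)=p/\gamma$ at some time $t$. Lemma 5.4(b) applies and gives

$$\int_0^t\operatorname{tr}A=a(t)-2\int_0^t\operatorname{tr}A^-\ge\frac p{2\gamma}.$$

By (4), the function $U(z)=U_{\gamma z}(t)$ belongs to $\mathcal U$.

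For $j\in E$, put $z_j=\gamma_j/\gamma\in[1,2]$. We have $|u_j(0)|^2\le m(\rho)$, and Lemma 5.4(a) gives $\|h_t\|^2\le K^{O(1)}/\gamma$. So for large $K$,

$$|u_j(0)|\le1/\gamma,\qquad |U(z_j)u_j(0)|=|u_j(t)|\le|u_j(0)|+\|h_t\|\le1/\gamma .\tag{9}$$

**Part 2: a net.** By Cauchy's estimate on $|z|=4$, the $i$-th Taylor coefficient of any $U\in\mathcal U$ has norm at most $e^{16p}4^{-i}$. Let $q=\lceil30p\rceil$. On $[1,2]$, the terms of degree at least $q$ have total norm at most $2e^{16p}2^{-q}\le\frac18$.

Partition $[-e^{16p},e^{16p}]$ into $e^{O(p)}$ intervals of length at most $2^{-q}/(8K)$. Classify the functions in $\mathcal U$ by the intervals containing the $K^2q$ entries of their first $q$ coefficients. Two functions in the same class differ by less than $1$ in operator norm on $[1,2]$. Choosing one function from each nonempty class gives a deterministic set $\mathcal U_0\subset\mathcal U$ with

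$$\log|\mathcal U_0|\le c_2K^2p^2$$

for an absolute constant $c_2$. By (9), some $U'\in\mathcal U_0$ satisfies

$$|U'(z_j)u_j(0)|\le2/\gamma\qquad\text{for all }j\in E.\tag{10}$$

**Part 3: a union bound.** Fix $U'\in\mathcal U_0$. For each $j$, the set of $u\in\mathbb R^K$ with $|U'(z_j)u|\le2/\gamma$ has volume at most $(4/\gamma)^Ke^{-2p}$. By Lemma 5.3(b), the joint density of $(u_j(0))_{j\in E}$ is at most $(2\pi c\gamma)^{-K|E|/2}\le\gamma^{-K|E|}$. Hence (10) has probability at most

$$\big(4^K\gamma^{-2K}e^{-2p}\big)^{|E|}\le e^{-p|E|}.$$

With $c_1=6c_2$, the hypothesis gives $|E|\ge2c_2K^2p$. The probability that (10) holds for some $U'\in\mathcal U_0$ is then at most $e^{-c_2K^2p^2}=o(1)$. Outside this event, the clock never reaches $p/\gamma$. ∎
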